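# A Note on Strongly Convex Mirror Functions with a Prescribed Mirrored Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of Mirrored Stein Variational Gradient Descent (MSVGD) needs both a strongly convex mirror function $\Psi$ and a well-behaved mirrored distribution $\nabla\Psi_\#\pi=e^{-V}$. We ask which potentials $V$ are compatible with strong convexity. If $\pi$ is uniform on any convex body in $\mathbb R^d$, we show that $V$ is realized by a strongly convex $\Psi$ whenever $x\in L^p(e^{-V})$, $\nabla V\in L^q(e^{-V})$ and $\frac{d-1}{p}+\frac{2d-1}{q}<1$. The statement is false when this sum exceeds one. Both results extend to log-concave targets that vanish polynomially at the boundary. In the language of optimal transport, we obtain a global Lipschitz bound for the Brenier map with no assumption on $\nabla^2V$. It applies to every $(L_0,L_1)$-smooth potential with enough moments.

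## 1 Introduction

The constrained sampling problem is to draw points from

$$\pi(\theta)=e^{-F(\theta)},\qquad\theta\in\Omega,$$

where $\Omega\subset\mathbb R^d$ is convex. As in mirror descent (Nemirovski and Yudin, 1983), the constraint can be removed by a convex function $\Psi$ whose gradient maps the interior of $\Omega$ onto $\mathbb R^d$. One samples from the mirrored distribution

$$\bar\pi:=\nabla\Psi_\#\pi=e^{-V}\tag{1}$$

and maps the result back. Mirrored Langevin dynamics (Hsieh et al., 2018) and MSVGD (Shi et al., 2022) work in this way.

Sun and Richtárik (2022) proved a descent lemma for MSVGD when $\Psi$ is strongly convex and $V$ is $(L_0,L_1)$-smooth in the sense of Zhang et al. (2020). The purpose of the second condition is to admit potentials such as $\|x\|^4$. The two conditions cannot be arranged separately, however: given $\pi$ and $V$, equation (1) determines $\Psi$ up to a constant. This leads to the question of this note.

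> Given a target $\pi$, which potentials $V$ come from a strongly convex mirror function?

Since $\nabla\Psi^*$ is the Brenier map from $\bar\pi$ to $\pi$, we are asking when this map is globally Lipschitz. The results known to us do not decide this even for $V=\|x\|^4+\mathrm{const}$ and the uniform distribution on a square. We give a criterion in terms of two moments and show that its exponents are optimal.

### 1.1 Related work

Caffarelli (2000) proved that the Brenier map is Lipschitz when $\nabla^2V$ is bounded above and $F$ is strongly convex. Kolesnikov (2011) treated a Gaussian source and a uniform target on a convex body. Gwóźdź (2026a) obtained the dimension-free bound $D\sqrt L/2$ for convex $V$ with $\nabla^2V\preceq L\,\mathrm I_d$ and any log-concave target with support of diameter $D$. Other extensions concern perturbations (Colombo et al., 2017; Gwóźdź, 2026b), general moduli of smoothness (Gozlan and Sylvestre, 2025) and polynomial-type densities (Ammari and Figalli, 2026). These works control the source potential uniformly in $x$, in ways that exclude $\|x\|^4$.

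The closest result under an integral hypothesis is due to Kolesnikov (2013). For strongly convex $F$, he bounds second derivatives of $\Psi^*$ in $L^q(\bar\pi)$ by first derivatives of $V$ in $L^q(\bar\pi)$. For bounded targets, we find the range of finite $q$ in which the conclusion improves to $L^\infty$. On compact Kähler manifolds, Chen and He (2012) used Moser iteration to obtain a Laplacian bound from an unweighted Sobolev norm of the log-density. Their hypothesis keeps the density away from zero, whereas ours allows it to degenerate. For the degenerate Dirichlet problem, Guan et al. (1999) proved $C^{1,1}$ regularity under the pointwise condition $f^{1/(d-1)}\in C^{1,1}$ on the right-hand side.

Several of our tools are borrowed. The energy estimate is a truncated form of Kolesnikov's integration by parts, and the level-set iteration is De Giorgi's. Averaging over segments follows Cheeger and Colding (1996). It takes the place of a Monge–Ampère Sobolev inequality such as that of Tian and Wang (2008). The counterexample combines anisotropic scaling, as in Wang (1995), with boundary terms of the type used by Guillemin (1994).

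### 1.2 Contributions

- We prove that a moment condition on $x$ and $\nabla V$ makes $\Psi$ strongly convex, with an explicit constant. The potential need not be convex or twice differentiable, and $\partial\Omega$ need not be smooth.
- We construct counterexamples for every pair of exponents beyond the critical line. For uniform targets and mirrored distributions with exponential tails, the critical number of moments of $\nabla V$ is $2d-1$.
- For the targets considered here, we show that the strong convexity hypothesis of Sun and Richtárik (2022) follows from their other hypotheses. Moreover, every potential they allow occurs for every such target.

### 1.3 Paper structure

Section 2 collects background, and Section 3 lists the assumptions. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior $\Omega^\circ$ and diameter $D$. We identify probability measures with their densities. We write $\partial_e$ for the derivative along a unit vector $e$, $|E|$ for the Lebesgue measure of $E\subset\mathbb R$, and $\Phi=\Psi^*$ for the convex conjugate of $\Psi$. Recall that $\Psi$ is $K$-strongly convex if and only if $\nabla\Phi$ is $1/K$-Lipschitz.

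### 2.2 Optimal Transport

For an absolutely continuous probability measure $\mu$ and any probability measure $\nu$, there is a $\mu$-a.e. unique gradient of a convex function that pushes $\mu$ to $\nu$ (Brenier, 1991; McCann, 1995). It is called the Brenier map.

We call the pair $(\bar\pi,\pi)$ **regular** if $V\in C^\infty(\mathbb R^d)$, $\nabla^2V$ is bounded above, $\bar\pi$ has a finite second moment, and $F$ extends to a smooth strongly convex function on a neighbourhood of $\Omega$. For a regular pair, the Brenier map $\nabla\Phi$ from $\bar\pi$ to $\pi$ has two known properties:

- It is a smooth diffeomorphism from $\mathbb R^d$ onto $\Omega^\circ$ (Cordero-Erausquin and Figalli, 2019, Theorem 1).
- It is globally Lipschitz (Caffarelli, 2000; for this formulation see Gozlan and Sylvestre, 2025, Theorem 1.1).

We use only the finiteness of this Lipschitz constant.

### 2.3 Mirror Functions and MSVGD

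**Definition 1.** A *mirror function* is a differentiable convex function $\Psi:\Omega^\circ\to\mathbb R$ whose gradient is a homeomorphism onto $\mathbb R^d$. It *realizes* $V$ if (1) holds.

By uniqueness of the Brenier map, at most one mirror function realizes $V$, up to an additive constant.

Population limit MSVGD with kernel $k$ and step-size $\gamma$ runs SVGD on $\bar\pi$ with the kernel $k(\nabla\Phi(\cdot),\nabla\Phi(\cdot))$. Let $\mu_n$ be its iterates, mapped back to $\Omega$. The Mirrored Stein Fisher information $I_{MStein}$ is the squared RKHS norm of the update direction. Sun and Richtárik (2022, Theorem 1) show that

$$\mathrm{KL}(\mu_{n+1}\mid\pi)-\mathrm{KL}(\mu_n\mid\pi)\le-\frac\gamma2I_{MStein}(\mu_n\mid\pi)\tag{2}$$

for $\gamma$ below an explicit threshold independent of $n$. Besides bounds on the kernel, they assume:

- **(S1)** $\Psi$ is $K$-strongly convex.
- **(S2)** $V\in C^2$ is $(L_0,L_1)$-smooth, that is, $\|\nabla^2V\|_{op}\le L_0+L_1\|\nabla V\|$.
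- **(S3)** For some $r\ge1$, $s,C>0$ and $x_0$, one has $\int e^{s\|x-x_0\|^r}d\bar\pi<\infty$ and $\|\nabla V(x)\|\le C(1+\|x\|^r)$.

## 3 Assumptions

The first assumption limits how fast the target can vanish at the boundary.

**Assumption 1.** The function $F:\Omega^\circ\to\mathbb R$ is convex, and there are real numbers $N\ge d$ and $a\in(0,1]$ such that

$$\pi((1-t)\theta+tz)\ge a\,t^{N-d}\pi(z)\qquad\text{for all }\theta,z\in\Omega^\circ,\ t\in(0,1].$$

Up to the factor $a$, this is the measure contraction property (Ohta, 2007), and $N$ is an effective dimension. Three examples are:

- the uniform distribution on any $\Omega$, with $N=d$ and $a=1$;
- any bounded convex $F$, such as that of a truncated Gaussian, with $N=d$ and $a=e^{\inf F-\sup F}$;
- the Dirichlet distribution with parameters $\alpha_0,\dots,\alpha_d\ge1$, with $N=\sum_i\alpha_i-1$ and $a=1$.

By a change of variables, Assumption 1 gives, for every Borel $f\ge0$,

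$$\int f((1-t)\theta+tz)\,d\pi(z)\le\frac1{at^N}\int f\,d\pi.\tag{3}$$

The second assumption concerns the mirrored distribution.

**Assumption 2.** The potential $V$ belongs to $C^1(\mathbb R^d)$, $e^{-V}$ is a probability density, and for some $p,q\in[1,\infty)$,

$$m_p:=\Big(\int\|x\|^pd\bar\pi\Big)^{1/p}<\infty,\qquad J_q:=\Big(\int\|\nabla V\|^qd\bar\pi\Big)^{1/q}<\infty.$$

The last assumption relates the three exponents.

**Assumption 3.** $\displaystyle\delta:=1-\frac{N-1}p-\frac{2N-1}q>0.$

## 4 Main Theory

We first estimate the set on which a second derivative of $\Phi$ is large. In Proposition 1 and Lemmas 1 and 2, the pair $(\bar\pi,\pi)$ is regular, satisfies Assumptions 1–3, and is scaled so that $D=J_q=1$. Fix a unit vector $e$ and put

$$w=\partial_e^2\Phi,\qquad M=\sup w<\infty,\qquad\kappa=1+m_p,\qquad\mathcal E(f)=\int\langle(\nabla^2\Phi)^{-1}\nabla f,\nabla f\rangle\,d\bar\pi.$$

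Fix also a level $h\in[M/2,M)$ and a number $b\in(0,1]$ with $\bar\pi(w>h)\le b$.

**Proposition 1.** We have $\mathcal E\big((w-h)_+\big)\le4Mb^{1-2/q}$.

The next two lemmas turn this energy bound into a bound on a higher level set. The first shows that little of that set is mapped into thin slabs orthogonal to $e$.

**Lemma 1.** For every $\Delta>0$ and every Borel set $E\subset\mathbb R$,

$$\bar\pi(w>h+\Delta,\ \partial_e\Phi\in E)\le\frac{3|E|\,b^{1-1/q}}\Delta.$$

The second controls what remains after suitable slabs are removed.

**Lemma 2.** For every $t\in(0,\frac1{2N}]$ there is a Borel set $E\subset\mathbb R$ with $|E|\le8bt^{1-N}/a$ such that, for every $\Delta>0$,

$$\bar\pi(w>h+\Delta,\ \partial_e\Phi\notin E)\le\frac b6+\frac{288\,\kappa Mt\,b^{1-1/p-2/q}}{a\Delta^2}.$$

Optimizing over $t$, we find that a level increment of order $b^{\delta/(2N-1)}$ halves $b$. These increments are summable when $\delta>0$, which gives the main result. From here on, regularity of the pair is not assumed.

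**Theorem 1 (Strong convexity).** Under Assumptions 1–3, $V$ is realized by a mirror function $\Psi$, unique up to a constant. This function is $K$-strongly convex, with

$$\frac1K\le QDJ_q\left(\frac{Q(1+m_pJ_q)}{a^2}\right)^{\alpha},\qquad Q=\frac{1200\,q}\delta,\qquad\alpha=\frac{N-1}{N+q\delta}<1.\tag{4}$$

In particular, the right-hand side of (4) bounds the Lipschitz constant of the Brenier map from $\bar\pi$ to $\pi$.

After normalization, the theorem applies to $\|x\|^r$ for every $r>1$, to every polynomial that grows at least linearly, and to $\exp(\|x\|^2)$. If $V$ and $F$ are $C^2$, then $\Psi\in C^3(\Omega^\circ)$ by interior regularity for strictly convex solutions of the Monge–Ampère equation (Figalli, 2017, Section 4.6). The derivatives of $\Psi$ used by MSVGD therefore exist.

Under $(L_0,L_1)$-smoothness, all moments of $\nabla V$ are finite.

**Lemma 3.** If $e^{-V}$ is a probability density and (S2) holds, then for every $q\ge2$,

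$$J_q\le\sqrt{(d+q-2)L_0}+(d+q-2)L_1.$$

**Corollary 1.** Suppose that Assumption 1 and (S2) hold, and that the probability density $e^{-V}$ has $m_p<\infty$ for some $p>N-1$. Then $V$ is realized by a strongly convex mirror function. If $m_{6N}<\infty$, then, with $L=\sqrt{NL_0}+NL_1$ and an absolute constant $C$,

$$\frac1K\le C\,a^{-1/2}N^{5/4}DL\,(1+m_{6N}L)^{1/4}.\tag{5}$$

In particular, under Assumption 1, (S2) and (S3) imply (S1).

For these targets, the descent inequality (2) thus needs no separate hypothesis of strong convexity. Its step-size threshold can be evaluated with the value of $K$ given by (5).

### 4.1 Optimality of the Exponents

Assumption 3 cannot be relaxed beyond the line $\delta=0$, for any $d$ or $N$.

**Theorem 2 (Sharpness).** Let $N\ge d\ge2$, $\Omega=[-1,1]\times[0,1]^{d-1}$ and $\pi(\theta)\propto\theta_2^{N-d}$, so that Assumption 1 holds with $a=1$. Let $p,q\in[1,\infty)$.

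1. If $\frac{N-1}p+\frac{2N-1}q>1$, there is $V\in C^\infty(\mathbb R^d)$ with $m_p,J_q<\infty$ that is realized by a mirror function, but by no strongly convex one.
2. If $q<2N-1$, there is such a $V$ with $J_q<\infty$ and $\int e^{s\|x\|}d\bar\pi<\infty$ for some $s>0$.

**Remark 1.** The condition $J_q<\infty$ says that $\bar\pi^{1/q}\in W^{1,q}(\mathbb R^d)$. By Morrey's inequality, $\bar\pi$ is bounded and Hölder continuous once $q>d$, so one might expect $d$ to be the critical exponent for uniform targets. Theorems 1 and 2 show that, with exponential tails, it is $2d-1$. Letting $N$ grow in Theorem 2 also shows that no fixed pair $(p,q)$ works for all log-concave targets on a box.

## 5 Conclusion

We have determined, up to the critical line, which moments of $x$ and $\nabla V$ force the mirror function to be strongly convex. Fast growth of $V$ is no obstruction, and the $(L_0,L_1)$-smooth potentials in the theory of MSVGD all occur on every convex body.

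The case $\delta=0$ remains open. Our constants depend on the dimension, unlike those available for convex $L$-smooth potentials, and we do not claim that the power of $N$ in (5) is optimal. Finally, Theorem 1 bounds $K$ for a given mirror function, but it does not provide a way to compute $\Psi$ from $V$.

# Appendix

In Appendices A–C we translate $\Omega$ so that $0\in\Omega^\circ$. In the setting of Proposition 1 we write

$$H=\nabla^2\Phi,\qquad\Gamma(f,g)=\langle H^{-1}\nabla f,\nabla g\rangle,\qquad\Gamma(f)=\Gamma(f,f),\qquad v=(w-h)_+,\qquad S=b^{1/2-1/q}.$$

Note that $0\le v\le M$. The Cauchy–Schwarz and Hölder inequalities give

$$|\partial_ef|^2\le w\,\Gamma(f)\le M\,\Gamma(f),\qquad\int_{\{w>h\}}|\partial_eV|^2d\bar\pi\le S^2.\tag{6}$$

## A Proof of Proposition 1

The change of variables formula reads

$$\log\det H=F(\nabla\Phi)-V.\tag{7}$$

Let $\mathcal Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\langle\nabla F(\nabla\Phi),\nabla f\rangle$. By (7), $e^{-V}H^{-1}=e^{-F(\nabla\Phi)}\operatorname{cof}H$. The cofactor matrix of a Hessian is divergence free, so $\mathcal Lf=e^V\operatorname{div}(e^{-V}H^{-1}\nabla f)$. Hence

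$$\int\Gamma(f,g)\,d\bar\pi=-\int g\,\mathcal Lf\,d\bar\pi\tag{8}$$

for smooth $f$ and compactly supported Lipschitz $g$. Differentiating (7) twice along $e$ and using the convexity of $F$, we get

$$\mathcal Lw=\|H^{-1/2}(\partial_eH)H^{-1/2}\|_{HS}^2+\langle\nabla^2F(\nabla\Phi)He,He\rangle-\partial_e^2V\ge-\partial_e^2V.\tag{9}$$

Next we construct cutoffs of small energy. Since $\Psi$ is bounded near $0$, we have $\Phi(x)\to\infty$ as $\|x\|\to\infty$. Normalize $\min\Phi=0$. For a regular pair, $\mathcal L\Phi=d-\langle\nabla F(\nabla\Phi),\nabla\Phi\rangle$ is bounded by some constant $C$. Taking $f=\Phi$ and $g=(2R-\Phi)_+$ in (8) gives $\int_{\{\Phi<2R\}}\Gamma(\Phi)\,d\bar\pi\le2CR$. The compactly supported functions $\chi=\chi_R=\min\{1,(2-\Phi/R)_+\}$ therefore increase to $1$ and satisfy

$$\epsilon_R^2:=\mathcal E(\chi_R)\le2C/R.$$

Put $X_R^2=\int\chi^2\Gamma(v)\,d\bar\pi$. Apply (8) with $f=w$ and $g=\chi^2v$, and then use (9):

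$$X_R^2=-\int\chi^2v\,\mathcal Lw\,d\bar\pi-2\int\chi v\,\Gamma(v,\chi)\,d\bar\pi\le\int\chi^2v\,\partial_e^2V\,d\bar\pi+2M\epsilon_RX_R.$$

Integrating by parts along $e$ and using (6),

$$\int\chi^2v\,\partial_e^2V\,d\bar\pi=\int\big[\chi^2v\,|\partial_eV|^2-\partial_eV\,\partial_e(\chi^2v)\big]d\bar\pi\le MS^2+\sqrt M\,SX_R+2M^{3/2}S\epsilon_R.$$

Solving the resulting quadratic inequality gives $\limsup_{R\to\infty}X_R\le\frac{1+\sqrt5}2\sqrt M\,S$. By monotone convergence, $\mathcal E(v)\le4MS^2$. ∎

## B Lemmas

**Proof of Lemma 1.** Let $f=ve^{-V}$. On almost every line parallel to $e$, the function $f$ is nonnegative, locally Lipschitz and integrable. Its supremum on such a line is therefore at most half the integral of $|\partial_ef|$ over the line.

Along each line, $\partial_e\Phi$ is increasing with derivative $w$, so the integral of $\mathbf 1_E(\partial_e\Phi)\,w$ over the line is at most $|E|$. By Fubini's theorem,

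$$\int\mathbf 1_E(\partial_e\Phi)\,wv\,d\bar\pi\le\frac{|E|}2\int\big(|\partial_ev|+v|\partial_eV|\big)d\bar\pi.$$

The last integrand vanishes a.e. outside $\{w>h\}$. By (6) and Proposition 1, the right-hand side is at most

$$\frac{|E|}2\sqrt b\,\Big(\sqrt{M\mathcal E(v)}+MS\Big)\le\frac32|E|\,Mb^{1-1/q}.$$

Since $wv\ge M\Delta/2$ on $\{w>h+\Delta\}$, the claim follows. ∎

**Proof of Lemma 2.** We work in $\Omega^\circ$. Let $\ell=6\kappa b^{-1/p}$, and define

$$A=\{w\circ\nabla\Psi>h+\Delta\},\qquad B=\{w\circ\nabla\Psi>h\},\qquad G=\{\|\nabla\Psi\|\le\ell\}.$$

Then $\pi(B)\le b$, and $\pi(G^c)\le b/6$ by Markov's inequality. Write $\theta_s=(1-s)\theta+sz$, and let

$$Z=\big\{\theta\in\Omega^\circ:\ \pi\{z:\theta_t\in B\}\ge\tfrac12\big\}.$$

*Step 1: covering $Z$ by slabs.* For $\theta\in Z$, let $B_\theta=B\cap((1-t)\theta+t\Omega)$. Applying (3) to the indicator of $B_\theta$ gives $\pi(B_\theta)\ge at^N/2$. Since $D=1$, the set $B_\theta$ lies within distance $t$ of $\theta$.

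Consider a family of points of $Z$ whose projections $\langle\theta,e\rangle$ are pairwise more than $2t$ apart. Their sets $B_\theta$ are disjoint subsets of $B$, so the family has at most $2b/(at^N)$ members. Choose a family of largest size, and let $E$ be the union of the closed intervals of radius $2t$ about its projections. Then $E$ contains the projection of $Z$, and $|E|\le8bt^{1-N}/a$.

*Step 2: points outside $Z$.* Put $\tilde v=v\circ\nabla\Psi$ and $\tilde\Gamma=(\mathbf 1_{\{w>h\}}\Gamma(w))\circ\nabla\Psi$. Since $\nabla^2\Psi=H^{-1}\circ\nabla\Psi$, the Cauchy–Schwarz inequality gives, for a.e. $s$,

$$\Big|\frac d{ds}\tilde v(\theta_s)\Big|^2\le\langle\nabla^2\Psi(\theta_s)(z-\theta),z-\theta\rangle\,\tilde\Gamma(\theta_s).$$

The first factor on the right is nonnegative. Its integral over $[0,1]$ equals $\langle\nabla\Psi(z)-\nabla\Psi(\theta),z-\theta\rangle$, which is at most $2\ell$ when $\theta,z\in G$. Hence

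$$|\tilde v(\theta)-\tilde v(\theta_t)|^2\le2\ell\int_0^t\tilde\Gamma(\theta_s)\,ds\qquad(\theta,z\in G).\tag{10}$$

For $s\le t$ we have $(1-s)^N\ge1/2$. So (3), with the roles of $\theta$ and $z$ exchanged, gives $\int\tilde\Gamma(\theta_s)\,d\pi(\theta)\le2\mathcal E(v)/a$ for every $z$.

Let $\theta\in(A\cap G)\setminus Z$. The points $z\in G$ with $\theta_t\notin B$ have measure at least $\frac12-\frac16=\frac13$. For each of them, the left-hand side of (10) is at least $\Delta^2$. Integrating (10) over these pairs and using Proposition 1,

$$\frac{\Delta^2}3\,\pi\big((A\cap G)\setminus Z\big)\le\frac{4\ell t}a\,\mathcal E(v)\le\frac{96\,\kappa Mt\,b^{1-1/p-2/q}}a.$$

Finally, $\nabla\Phi$ maps the set in the statement into $A\setminus Z$, which is contained in $G^c\cup((A\cap G)\setminus Z)$. ∎

**Proof of Lemma 3.** Let $n=d+q-2$. For $T>0$ put

$$g(r)=\frac r{\sqrt{1+r^2/T^2}},\qquad\xi(y)=g(\|y\|)^{q-1}\frac y{\|y\|},\qquad\xi(0)=0.$$

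The field $\xi$ is bounded and $C^1$. Because $0\le g'(r)\le g(r)/r$, its Jacobian is symmetric and positive semidefinite, with trace at most $n\,g(\|y\|)^{q-1}/\|y\|$. Write $u=g(\|\nabla V\|)\le\|\nabla V\|$. By (S2),

$$|\operatorname{div}(\xi\circ\nabla V)|\le n(L_0u^{q-2}+L_1u^{q-1}),\qquad\langle\xi(\nabla V),\nabla V\rangle\ge u^q.$$

Integrate by parts against $\bar\pi$ with a standard cutoff at radius $R$. The cutoff error is $O(1/R)$, because $\xi$ is bounded. Letting $R\to\infty$,

$$\int u^qd\bar\pi\le n\int(L_0u^{q-2}+L_1u^{q-1})\,d\bar\pi.$$

By Hölder's inequality, $Y=\|u\|_{L^q(\bar\pi)}$ satisfies $Y^2\le nL_0+nL_1Y$. Hence $Y\le\sqrt{nL_0}+nL_1$, and we let $T\to\infty$. ∎

## C Main Theory

**Proof of Theorem 1.**

*Step 1: regular pairs.* Dilating $\bar\pi$ by $J_q$ and $\pi$ by $1/D$ divides $\nabla^2\Phi$ by $DJ_q$. It preserves $a$, $N$ and the product $m_pJ_q$. We may therefore assume $D=J_q=1$. Fix $e$, and suppose for a contradiction that $M>Q(Q\kappa/a^2)^\alpha$. In particular, $M>Q$.

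If $\bar\pi(w>h)\le b$, then $\bar\pi(w>h+\Delta)\le b/2$ under either of the following conditions:

$$\Delta\ge6b^{-1/q},\tag{11}$$

$$\Delta\ge144\,b^{-1/q}\max\left\{\Big(\frac{\kappa Mt\,b^{-1/p}}a\Big)^{1/2},\ \frac{bt^{1-N}}a\right\}\quad\text{for some }t\in\big(0,\tfrac1{2N}\big].\tag{12}$$

Under (11), apply Lemma 1 with $E$ equal to the projection of $\Omega$. Under (12), add the bounds of Lemmas 1 and 2 for the set $E$ of Lemma 2. Each of the three resulting terms is at most $b/6$.

Set $b_*=(Q/M)^q<1$ and $t_*=(b_*/a)^{1/(N-1)}$. Since $q\big(\frac1{N-1}-\frac1p-\frac1q\big)=\frac1\alpha$ and $N\ge2$,

$$\frac{b_*t_*^{1-N}}a=1,\qquad\frac{\kappa Mt_*b_*^{-1/p}}a=\kappa Q\,a^{-\frac N{N-1}}\Big(\frac QM\Big)^{1/\alpha}\le1.\tag{13}$$

In particular, $t_*\le1/M\le1/(2N)$. Put $\tau=\frac{2+1/p}{2N-1}$ and $\beta=\frac\delta{2N-1}$. A direct computation gives

$$1-(N-1)\tau=\frac12\Big(\tau-\frac1p\Big)=\beta+\frac1q.\tag{14}$$

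For $j\ge0$ let $b_j=2^{-j}$, and define

$$\Delta_j=\begin{cases}6\,b_j^{-1/q},&b_j>b_*,\\[2pt]144\,b_*^{-1/q}(b_j/b_*)^\beta,&b_j\le b_*.\end{cases}$$

In the first case, $(b_j,\Delta_j)$ satisfies (11). In the second case it satisfies (12) with $t=t_*(b_j/b_*)^\tau$, by (13) and (14). Using $1-2^{-x}\ge x/2$ on $[0,1]$ and $1/\beta\le q/\delta$, we sum the two geometric series:

$$\sum_{j\ge0}\Delta_j\le\Big(12q+\frac{288}\beta\Big)b_*^{-1/q}\le\frac{300q}\delta\cdot\frac MQ=\frac M4.$$

Let $h_0=M/2$ and $h_{j+1}=h_j+\Delta_j$. Then $h_j\le3M/4$, and by induction $\bar\pi(w>h_j)\le2^{-j}$. So the nonempty open set $\{w>3M/4\}$ has measure zero, which is impossible. This proves (4) for regular pairs.

*Step 2: approximation.* Let $\eta$ be a smooth probability density with compact support in $\Omega^\circ$. For $\epsilon\in(0,1)$ define

$$F_\epsilon(\theta)=\int F((1-\epsilon)\theta+\epsilon z)\,\eta(z)\,dz+\epsilon\|\theta\|^2,\qquad\pi_\epsilon\propto e^{-F_\epsilon}\mathbf 1_\Omega.$$

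The function $F_\epsilon$ is smooth and strongly convex near $\Omega$. Affine maps commute with convex combinations, so $\pi_\epsilon$ satisfies Assumption 1 with the same $N$ and with $ae^{-\epsilon D^2}$ in place of $a$. The $F_\epsilon$ are uniformly bounded below and converge to $F$ on $\Omega^\circ$. Hence, as $\epsilon\to0$, the densities $\pi_\epsilon$ stay uniformly bounded and converge to $\pi$ in $L^1$.

Let $\rho_\epsilon$ be the density of $X_\epsilon=X+\sqrt\epsilon\,Y$, where $X\sim\bar\pi$ and $Y\sim\mathcal N(0,\mathrm I_d)$ are independent. Then

$$-\nabla\log\rho_\epsilon(x)=\mathbb E[\nabla V(X)\mid X_\epsilon=x],\qquad-\nabla^2\log\rho_\epsilon(x)=\frac{\mathrm I_d}\epsilon-\frac{\operatorname{Cov}(X\mid X_\epsilon=x)}{\epsilon^2}\preceq\frac{\mathrm I_d}\epsilon.$$

Put $\bar\pi_\epsilon\propto\rho_\epsilon e^{-\epsilon\|x\|^2}$. The pair $(\bar\pi_\epsilon,\pi_\epsilon)$ is regular. The normalizing constants tend to $1$, and $\bar\pi_\epsilon\to\bar\pi$ in $L^1$ and locally uniformly. Jensen's inequality and the bound $\sup_x\|2\epsilon x\|^qe^{-\epsilon\|x\|^2}=O(\epsilon^{q/2})$ give $\limsup J_q(\bar\pi_\epsilon)\le J_q$. Minkowski's inequality gives $\limsup m_p(\bar\pi_\epsilon)\le m_p$.

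Let $\Phi_\epsilon$ be the Brenier potentials, with $\Phi_\epsilon(0)=0$, and let $M_0$ be the right-hand side of (4). By Step 1, $\nabla^2\Phi_\epsilon\preceq(M_0+o(1))\mathrm I_d$. Also, $\nabla\Phi_\epsilon$ takes values in $\Omega$. A subsequence therefore converges in $C^1_{loc}$ to a convex function $\Phi$. Its gradient is $M_0$-Lipschitz, takes values in $\Omega$, and pushes $\bar\pi$ to $\pi$.

*Step 3: the limit gives a mirror function.* On each ball, $\det\nabla^2\Phi_\epsilon=\bar\pi_\epsilon/\pi_\epsilon(\nabla\Phi_\epsilon)$ has a positive lower bound that is uniform for small $\epsilon$. Together with the upper bound on the Hessian, this shows that $\Phi$ is strongly convex on each ball. So $\nabla\Phi$ is continuous and injective. By invariance of domain, it is a homeomorphism onto an open subset of $\Omega^\circ$.

This subset has full $\pi$-measure and is therefore dense. The convex domain of $\Psi=\Phi^*$ contains it, and hence contains $\Omega^\circ$. Thus $\Psi$ has a subgradient at every point of $\Omega^\circ$, which means that $\nabla\Phi$ is onto $\Omega^\circ$. It follows that $\Psi$ is a mirror function with $\nabla\Psi=(\nabla\Phi)^{-1}$. It realizes $V$ and is $1/M_0$-strongly convex. ∎

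**Proof of Corollary 1.** By Lemma 3, $J_q<\infty$ for every $q$. If $p>N-1$, then Assumption 3 holds for large $q$, and Theorem 1 applies.

For (5), take $p=q=6N$. Then $\delta>1/2$, $Q\le14400N$, $\alpha<1/4$ and $J_q\le7L$, and we substitute these into (4).

Finally, (S3) makes every $m_p$ finite. By uniqueness, the given mirror function is the strongly convex one of Theorem 1. ∎

## D Optimality of the Exponents

**Proof of Theorem 2.** We construct $\Psi$ and define $V$ by (1). Take $r=1+\frac q{2p}$ in part 1 and $r=1$ in part 2. For a parameter $\sigma\in[\frac14,\frac12]$, put $\nu=\sigma+r(N-1)$. In both parts, the hypothesis implies that

$$q(1-\sigma)<\nu,\qquad p(r-1)<\nu\tag{15}$$

at $\sigma=\frac12$. Hence (15) also holds for $\sigma<\frac12$ close to $\frac12$.

*Step 1: a self-similar convex function.* On the wedge $W=\mathbb R\times(0,\infty)^{d-1}$, write $s=\theta_1$ and $u=\sum_{i\ge2}\theta_i$. Define $\lambda=\lambda(s,u)>0$ by

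$$s^2\lambda^{-2\sigma}+u\lambda^{-r}=1.$$

By the implicit function theorem, $\lambda$ extends smoothly near each point of $\overline W\setminus\{0\}$ and depends smoothly on $\sigma$. With $T_\epsilon=\operatorname{diag}(\epsilon^\sigma,\epsilon^r,\dots,\epsilon^r)$, we have $\lambda(T_\epsilon\theta)=\epsilon\lambda(\theta)$. The set

$$\Sigma=\{\theta\in W:\lambda=1\}=\{\theta\in W:s^2+u=1\}$$

does not depend on $\sigma$. Its closure is compact and avoids $0$. Define

$$P=\begin{cases}A_1s^2\lambda^{1-2\sigma}-A_2\lambda+U,&r>1,\\[2pt]s^2\lambda^{1-2\sigma}+\sum_{i\ge2}\theta_i\log\theta_i,&r=1,\end{cases}\qquad U=\lambda^{1-r}\sum_{i\ge2}\theta_i\log\frac{\theta_i}{\lambda^r}.$$

We claim that, for suitable constants $A_1,A_2$ and all $\sigma$ near $\frac12$,

$$\langle\nabla^2P\,\xi,\xi\rangle\ge\xi_1^2+\frac12\sum_{i\ge2}\frac{\xi_i^2}{\theta_i}\quad\text{on }\Sigma,\qquad\text{and}\qquad\partial_2P\le-1\quad\text{on }\Sigma\text{ if }r>1.\tag{16}$$

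For $r=1$, this holds because $\theta_i\le1$ on $\Sigma$ and the Hessian of $s^2\lambda^{1-2\sigma}$ tends uniformly on $\Sigma$ to that of $s^2$.

For $r>1$, put $\zeta=(\xi_1,\sum_{i\ge2}\xi_i)$. We have $U=\lambda^{1-r}\sum_{i\ge2}\theta_i\log\theta_i-ru\lambda^{1-r}\log\lambda$, and $\lambda$ depends only on $(s,u)$. On $\Sigma$, it follows that

$$\langle\nabla^2U\,\xi,\xi\rangle\ge\sum_{i\ge2}\frac{\xi_i^2}{\theta_i}-C\|\zeta\|\sum_{i\ge2}|\xi_i|(1+|\log\theta_i|)-C\|\zeta\|^2\ge\frac12\sum_{i\ge2}\frac{\xi_i^2}{\theta_i}-C_0\|\zeta\|^2.$$

The last step uses Young's inequality and the boundedness of $t(1+|\log t|)^2$ on $(0,1]$. After enlarging $C_0$, we also have $\partial_2U\le C_0$ on $\Sigma$, since $\log\theta_2\le0$. The constant $C_0$ is uniform in $\sigma$.

At $\sigma=\frac12$ we have $u=\lambda^r-s^2\lambda^{r-1}$. On $\overline\Sigma$, with $s$ held fixed,

$$\partial_\lambda u=r-(r-1)s^2>0,\qquad\partial_\lambda^2u=(r-1)\big(r-(r-2)s^2\big)>0.$$

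So $\partial_u\lambda>0$ and $\partial_u^2\lambda<0$ on this compact set. Choose $A_2$ with $A_2\partial_u\lambda\ge C_0+2$ and $-A_2\partial_u^2\lambda\ge C_0+3$ there. Then choose $A_1$ so large that the Hessian of $A_1s^2-A_2\lambda$ in the variables $(s,u)$ is at least $(C_0+2)\mathrm I_2$ there.

By continuity, for $\sigma$ near $\frac12$ we have $\partial_u(A_1s^2\lambda^{1-2\sigma}-A_2\lambda)\le-(C_0+1)$ on $\Sigma$, and the $(s,u)$-Hessian of this function is at least $(C_0+1)\mathrm I_2$. Adding $U$ proves (16).

Fix $\sigma<\frac12$ satisfying (15) and (16). We have $P(T_\epsilon\theta)=\epsilon P(\theta)$, exactly if $r>1$ and up to a linear function if $r=1$. In both cases,

$$\nabla^2P(T_\epsilon\theta)=\epsilon\,T_\epsilon^{-1}\nabla^2P(\theta)\,T_\epsilon^{-1}.\tag{17}$$

In particular, $\nabla^2P\succ0$ on $W$.

*Step 2: the mirror function.* Let $\omega$ be a smooth, even, convex function on $(-1,1)$ that vanishes on $[-\frac12,\frac12]$ and has $\omega''(t)=1/(1-|t|)$ near $\pm1$. Put

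$$\Psi(\theta)=P(\theta)+\sum_{i=1}^d\omega(\theta_i),\qquad\theta\in\Omega^\circ.$$

Near any point $\theta^0\in\Omega\setminus\{0\}$,

$$\Psi=R+\sum_{i\in I}c_i\,l_i\log l_i.\tag{18}$$

Here $I$ indexes the coordinates whose constraint is active at $\theta^0$, and $l_i$ is the distance to the corresponding face. The functions $R$ and $c_i>0$ are smooth on a full neighbourhood of $\theta^0$.

By (18), $\|\nabla\Psi\|\to\infty$ at every boundary point other than $0$. The same is true at $0$, near which $\partial_2\Psi\le-\lambda^{1-r}$ if $r>1$, and $\partial_2\Psi=\log\theta_2+O(1)$ if $r=1$. So $\nabla\Psi$ is an injective, proper local diffeomorphism, and hence a diffeomorphism onto $\mathbb R^d$. Thus $\Psi$ is a mirror function and $V$ is smooth.

By (17), for $\theta\in\Sigma$ and small $\epsilon$,

$$\partial_1^2\Psi(T_\epsilon\theta)=\epsilon^{1-2\sigma}\partial_1^2P(\theta),$$

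which tends to $0$ with $\epsilon$. So $\Psi$ is not strongly convex. By uniqueness, no strongly convex mirror function realizes $V$.

*Step 3: moments away from the origin.* Differentiating the change of variables formula gives

$$\nabla V\circ\nabla\Psi=\mathcal S_\Psi:=(\nabla^2\Psi)^{-1}\nabla\big[\log\det\nabla^2\Psi-(N-d)\log\theta_2\big].$$

Work near $\theta^0$ as in (18). Let $\Lambda$ be the diagonal matrix with $\Lambda_{ii}=l_i$ for $i\in I$ and $\Lambda_{ii}=1$ otherwise. Let $\mathcal A$ be the algebra of polynomials in $(\log l_i)_{i\in I}$ whose coefficients are smooth near $\theta^0$.

This algebra contains the entries of $\nabla\Psi$ and is preserved by each operator $\Lambda_{ii}\partial_i$. It therefore contains the entries of $\mathsf H=\Lambda\nabla^2\Psi$. By (16), (17) and the choice of $\omega$, we have $\nabla^2\Psi\succeq c\Lambda^{-1}$ locally for some $c>0$, so $\det\mathsf H\ge c^d$. Now

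$$\mathcal S_\Psi=\mathsf H^{-1}\Lambda\nabla\big[\log\det\mathsf H-\log\det\Lambda-(N-d)\log\theta_2\big].$$

The vectors $\Lambda\nabla\log\det\Lambda$ and $\Lambda\nabla\log\theta_2$ are locally bounded. By Cramer's rule, $\|\mathcal S_\Psi\|$ is bounded by a polynomial in the $|\log l_i|$, and so is $\|\nabla\Psi\|$. All their powers are therefore integrable near $\theta^0$.

The same argument applies to $P$ near every point of $\overline W\setminus\{0\}$. By compactness, all powers of $\|\nabla P\|$ and $\|\mathcal S_P\|$ are integrable on the shell $W_1=\{\theta\in W:\frac12<\lambda\le1\}$.

*Step 4: moments near the origin.* For small $\epsilon$, we have $\Psi=P$ on $T_\epsilon W_1$. The map $T_\epsilon$ multiplies the measure $\theta_2^{N-d}d\theta$ by $\epsilon^\nu$. By (17), $\mathcal S_P(T_\epsilon\theta)=\epsilon^{-1}T_\epsilon\mathcal S_P(\theta)$, so

$$\int_{T_\epsilon W_1}\|\mathcal S_\Psi\|^q\,d\pi\le C\epsilon^{\nu-q(1-\sigma)}.$$

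Summing over dyadic $\epsilon$ and using (15) gives $J_q<\infty$.

If $r>1$, then $\nabla P(T_\epsilon\theta)=\epsilon T_\epsilon^{-1}\nabla P(\theta)$, so

$$\int_{T_\epsilon W_1}\|\nabla\Psi\|^p\,d\pi\le C\epsilon^{\nu-p(r-1)}.$$

Summing again gives $m_p<\infty$, which proves part 1.

If $r=1$, the gradient of $s^2\lambda^{1-2\sigma}$ is bounded on $\Omega^\circ$ by scaling. Hence $\|\nabla\Psi(\theta)\|\le C(1+|\log\operatorname{dist}(\theta,\partial\Omega)|)$. It follows that $\exp(c\|\nabla\Psi\|)$ is $\pi$-integrable for small $c>0$, which proves part 2. ∎
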